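# Buying Effort at Cost for Nonlinear Models and Distance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who crowdsources labels would like to pay each worker exactly the cost of her hidden effort, whatever the true function is. This is known to be possible for models that lie in a finite-dimensional linear space. We give necessary and sufficient conditions for nonlinear models. Workers are risk neutral, choose only their effort, and return labels with Gaussian noise. Queries are fixed and public, and payments may be negative.

Suppose first that effort levels are finite in number, and that the set of true label vectors is compact and either semialgebraic or closed under shrinking. Then above-minimal effort can be bought at cost exactly when the Zariski closure of this set contains no axis-parallel line through one of its points. The mechanism has dominant strategies and resists joint changes of effort by any coalition. It needs only $D+1$ generic queries for a bounded polynomial model with $D$ parameters, and it covers one-hidden-layer ReLU networks with separated neurons. We do not bound the size of its payments.

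With a continuum of efforts and a model closed under shrinking, the condition is instead a quadratic identity among the true labels. Among distances obtained from a fixed norm and an unknown linear map, only Mahalanobis distances satisfy such an identity on non-parallel queries.

## Contents

1. Introduction
2. Distance Metrics
3. Mechanism Design
4. Mechanism Design in Machine Learning
5. Nonlinear Learning with Strategic Workers
6. Conclusion

# 1 Introduction

When labels come from paid workers, their accuracy depends on effort that the learner cannot see. Cai, Daskalakis and Papadimitriou [5] showed that in linear regression this need not cost the learner anything. Their payments make the desired effort a dominant strategy and leave each worker zero expected surplus, without ground truth or a prior. We say that such payments buy effort *at cost*.

Their construction needs a *well-behaved* estimator, one whose mean squared error does not depend on the truth. Aboutalebi [1] carried it to metric learning by placing squared Mahalanobis distances inside the linear space of quadratic forms. That thesis leaves open whether an estimator that outputs a metric can be well-behaved, whether coalitions can be deterred, and whether the approach reaches nonlinear models such as neural networks. The common question is which models allow effort to be bought at cost.

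The answer depends on the polynomial identities of the model. Let $K\subset\mathbb R^n$ be the set of possible vectors of true labels. Let $\deg_i K$ be the least degree $r$ of a homogeneous polynomial that vanishes on $K$ and contains the monomial $z_i^r$. For Gaussian noise, a compact $K$ closed under shrinking, and targets above the lowest effort, Theorems 1 and 2 give the following.

| What a worker chooses | Effort can be bought at cost iff, for all $i$ |
|---|---|
| one of finitely many efforts | $\deg_i K<\infty$ |
| an effort from an interval | $\deg_i K\le 2$ |
| an effort from an interval, and a constant bias | $\deg_i K=1$ |

The linear models of [1, 5] belong to the last row. The other rows have the following consequences.

- **Polynomial models.** With finitely many efforts, $D+1$ generic queries suffice for any bounded polynomial model with $D$ parameters. For Mahalanobis distances of rank at most $m\ge2$ in $\mathbb R^d$, the exact generic number is $md-\binom m2+1$. With continuous effort it is $\binom{d+1}2+1$.
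- **Distances.** With continuous effort, the parallelogram law lets us buy unsquared Mahalanobis distances at cost, although they have no well-behaved estimator. For every non-Euclidean norm, each query must be repeated up to scale.
- **Neural networks.** Bounded one-hidden-layer ReLU networks with separated neurons can be handled with finitely many efforts and polynomially many Gaussian queries. With continuous effort and distinct queries they cannot, once there are two neurons and three features.

## 1.1 Outline

Sections 2 and 3 describe the distances and the game, and Section 4 reviews earlier work. Section 5 contains the results and their proofs. Section 6 lists limitations and open questions.

# 2 Distance Metrics

A query is a pair of objects, represented by the difference $x\in\mathbb R^d$ of their feature vectors. For a norm $N$ on $\mathbb R^m$, let
$$\mathcal H_N=\{x\mapsto N(Lx): L\in\mathbb R^{m\times d},\ \|L\|\le1\},$$
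where $\|L\|$ is the spectral norm. We call $N$ *Euclidean* if it comes from an inner product. In that case $\mathcal H_N$ consists of Mahalanobis distances $\sqrt{x^TMx}$ of rank at most $m$ [26].

The thesis [1] describes a label as a noisy distance, but analyzes noisy values of $x^TMx$. The difference matters, because the square root destroys linearity in $M$. Our labels are unsquared distances unless we say otherwise.

Jordan and von Neumann [14] proved that a norm is Euclidean if and only if it obeys the parallelogram law. Carlsson [6] extended this to any nontrivial linear identity among squared norms, and Reznick [21] treated other powers. We will need identities that also contain products of different norms.

# 3 Mechanism Design

An unknown function $f$ belongs to a known class $\mathcal H$. Worker $i\in\{1,\dots,n\}$ receives a public query $x_i$, chooses an effort $e_i\in E_i\subset[0,\infty)$, and returns
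$$y_i=f(x_i)+\epsilon_i .$$
The errors are independent centered Gaussians with variances $v_i(e_i)>0$. The functions $v_i$ are known and strictly decreasing. We consider two effort models.

- **Finite menus.** Each $E_i$ is finite. For example, effort may be the number of measurements a worker averages.
- **Continuous effort.** Each $E_i$ is an open interval, and $\sqrt{v_i}$ is convex and differentiable. Then $v_i$ is strictly convex and $v_i'<0$.

The class and the queries enter only through the nonempty *label set*
$$K=\{(f(x_1),\dots,f(x_n)):f\in\mathcal H\}.$$
We write $\mathbb E_{z,e}$ for expectation when the true labels are $z$ and the efforts are $e$.

A mechanism consists of measurable payments $p_i(y)\in\mathbb R$, integrable for every $z\in K$ and every $e$. Randomized payments can be replaced by their conditional means. Worker $i$ has utility $\mathbb E_{z,e}\,p_i-e_i$.

Fix a target $e^*$ and put $v_i^*=v_i(e_i^*)$. The target is *nontrivial* if every worker has a lower effort available. This is automatic with continuous effort.

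**Definition 1 (At cost).** A mechanism buys $e^*$ *at cost* if, for every $z\in K$, the profile $e^*$ is a Nash equilibrium and $\mathbb E_{z,e^*}p_i=e_i^*$ for all $i$.

**Definition 2 (Dominance).** The target is a *unique dominant strategy equilibrium* (UDSE) if, for every $z\in K$, every $i$ and all efforts of the others, $e_i^*$ is the only best response. It is *coalition-dominant* if the same holds for every set of workers who choose their efforts jointly to maximize their total utility.

No individually rational mechanism pays less than cost. So for any estimator and loss, buying at cost does as well as dictating the efforts on the same queries. Our impossibility results need only Nash equilibrium, while our mechanisms give a UDSE.

# 4 Mechanism Design in Machine Learning

## 4.1 Payments from well-behaved estimators

The mechanism of [5] pays $a_i-b_i(y_i-\hat f_{-i}(x_i))^2$, where $\hat f_{-i}$ is fitted to the other labels. If that estimator is well-behaved, $a_i$ can be chosen to remove all surplus. The thesis [1] allows $\hat f_{-i}$ to lie outside $\mathcal H$ and implements arbitrary efforts. Both works give sufficient conditions only.

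Later work treats competing buyers [24], collaborative mean estimation [7], asymptotically truthful procurement of data of unknown quality [12], and audits by tasks with known answers [27]. Peer prediction [9, 18] compares correlated reports. We know of no earlier characterization of the models that allow purchase at cost.

## 4.2 Surplus extraction and unbiased estimation

We borrow several ideas. Obtaining transfers by duality from the statistical detectability of deviations is classical [8, 17, 19], and [10] extracts full surplus over a finite family of priors. Here the surplus must vanish exactly on a continuum of unknown truths.

To build statistics with mean zero on a variety we use Wijsman's differential-operator method [25], developed further by Linnik [16]. The new step is Lemma 4, which shows that these statistics can approximate any prescribed means at all other variance profiles simultaneously.

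Quadratic unbiased estimation of variances in linear models is due to Rao [20]. The smoothing argument in Theorem 3 is in the style of the regularity theory of functional equations [13]. Theorem 4 uses the polynomial approximation method of [4, 15].

# 5 Nonlinear Learning with Strategic Workers

## 5.1 Introduction

Let $\delta_i$ be the $i$th coordinate vector. The *Zariski closure* $\overline K\subset\mathbb R^n$ is the common zero set of the real polynomials that vanish on $K$. We call $K$ *scalable* if it is closed under shrinking, that is, $tK\subset K$ for $0\le t\le1$.

**Definition 3 (Auditable).** The set $K$ is *auditable* if no line $z+\mathbb R\delta_i$ with $z\in K$ is contained in $\overline K$.

Let $\gamma_v$ be the centered Gaussian density with covariance $\operatorname{diag}(v)$.

**Lemma 1.** *Suppose $p$ is integrable against $\gamma_{v^0}(\cdot-z^0)$. Then $U(z,v)=\int p(y)\gamma_v(y-z)\,dy$ is defined for $z\in\mathbb C^n$ and $0<v<v^0$ coordinatewise. It is smooth, entire in $z$, and satisfies $\partial U/\partial v_i=\frac12\,\partial^2U/\partial z_i^2$.*

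*Proof.* The ratio $\gamma_v(y-z)/\gamma_{v^0}(y-z^0)$ and each of its derivatives in $(z,v)$ are bounded in $y$, locally uniformly in $(z,v)$. We may therefore differentiate under the integral, and $\gamma_v$ solves the stated equation. □

Hence, for a nontrivial target, the surplus
$$u_i(z)=\mathbb E_{z,e^*}\,p_i-e_i^*$$
is an entire function of $z$.

**Lemma 2.** *Let $u$ be entire and vanish on $K$. If $K$ is scalable, every homogeneous Taylor component of $u$ vanishes on $K$. If $K$ is scalable or semialgebraic, $u$ vanishes on $\overline K$.*

*Proof.* For scalable $K$, both claims follow by expanding $u(tz)=0$ in powers of $t$.

A semialgebraic $K$ is a finite union of connected real-analytic semialgebraic manifolds $Y$. The complex Zariski closure $Z$ of such a $Y$ is irreducible, of complex dimension $\dim Y$ [3, Chapters 2 and 8]. Being Zariski dense, $Y$ contains a regular point of $Z$. Near that point $Z$ is the complexification of $Y$, so $u$ vanishes on $Z$ there. The regular locus of $Z$ is connected and dense, so $u$ vanishes on all of $Z$. These sets $Z$ cover $\overline K$. □

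A scalable $K$ is auditable exactly when every $\deg_iK$ is finite. Indeed, auditability at $0\in K$ gives a polynomial that vanishes on $K$ but not on $\mathbb R\delta_i$, and one of its homogeneous components does the same. Conversely, a form of degree $r$ containing $z_i^r$ vanishes on no line parallel to $\delta_i$.

## 5.2 Our Mechanism for Finite Menus

We first show that Gaussians with different variances cannot cancel one another.

**Lemma 3.** *Let $\nu_v$ be compactly supported distributions on $\mathbb R^n$, indexed by finitely many distinct variance vectors $v$. If $\sum_v\nu_v*\gamma_v=0$, then every $\nu_v$ is zero.*

*Proof.* Choose $w\in\mathbb R^n$ such that the numbers $c_v=\frac12\sum_jv_jw_j^2$ are distinct. Taking Fourier transforms gives
$$\sum_v\hat\nu_v(tw)\,e^{-c_vt^2}=0\qquad(t\in\mathbb R),$$
and each $\hat\nu_v$ grows at most polynomially.

Suppose some function $t\mapsto\hat\nu_v(tw)$ is nonzero, and take the one with least $c_v$. It is then $O(e^{-ct^2})$ for some $c>0$. It is also the Fourier transform of the image of $\nu_v$ under $z\mapsto w\cdot z$. By Fourier inversion, that image is a real-analytic function. It has compact support, so it is zero, a contradiction.

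Thus $\hat\nu_v(w)=0$ for all $v$ and a dense set of $w$. □

We use Holmgren's uniqueness theorem in the following form [11, Theorem 8.6.5]. Let $\mathcal L$ be a linear differential operator with analytic coefficients, and let the distribution $\mu$ solve $\mathcal L\mu=0$. If $\xi\cdot z$ attains its maximum over $\operatorname{supp}\mu$ at $z^0$, where $\xi\ne0$, then the principal symbol of $\mathcal L$ vanishes at $(z^0,\xi)$.

**Lemma 4.** *Assume finite menus, and let $K$ be compact and auditable. For any numbers $c(e)$, $e\ne e^*$, and any $\varepsilon>0$, there is $q\in C_c^\infty(\mathbb R^n)$ such that, for all $z\in K$,*
$$\mathbb E_{z,e^*}\,q=0,\qquad |\mathbb E_{z,e}\,q-c(e)|<\varepsilon\quad(e\ne e^*).$$

*Proof.* Let $P$ be the sum of the squares of finitely many generators of the ideal of $K$. Its real zero set is $\overline K$, so it vanishes on no axis-parallel line through a point of $K$.

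Define commuting operators $A_j=y_j-v_j^*\partial_j$. Gaussian integration by parts gives $\mathbb E_{z,e^*}A_jh=z_j\,\mathbb E_{z,e^*}h$. Therefore
$$\mathbb E_{z,e^*}\,P(A)h=P(z)\,\mathbb E_{z,e^*}h. \tag{5.1}$$
So every $q=P(A)h$ with $h\in C_c^\infty$ meets the first requirement exactly.

Let $\mathcal V$ be the set of variance vectors of the profiles $e\ne e^*$. We claim that the means of these functions $q$ are dense in $C(K\times\mathcal V)$. By the Hahn–Banach and Riesz theorems, it suffices to show that signed measures $(\mu_v)_{v\in\mathcal V}$ on $K$ that annihilate all these means must be zero.

Given such measures, put $\rho=\sum_v\mu_v*\gamma_v$. Then $\int\rho\,P(A)h=0$ for all $h$. Hence $P(A^T)\rho=0$, where $A_j^T=y_j+v_j^*\partial_j$. For every compactly supported distribution $\mu$,
$$y_j(\mu*\gamma_v)=(z_j\mu-v_j\partial_j\mu)*\gamma_v .$$
It follows that
$$A_j^T(\mu*\gamma_v)=(\mathcal B_j^v\mu)*\gamma_v,\qquad \mathcal B^v_j=z_j+(v_j^*-v_j)\partial_j .$$
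Thus $\sum_v(P(\mathcal B^v)\mu_v)*\gamma_v=0$, and Lemma 3 gives
$$P(\mathcal B^v)\mu_v=0\quad\text{for each }v\in\mathcal V. \tag{5.2}$$

Fix $v$. Let $S=\{j:v_j\ne v_j^*\}$, which is nonempty, and let $\Delta=\operatorname{diag}(v_j^*-v_j)_{j\in S}$. Disintegrate $\mu_v$ over the remaining coordinates $\zeta=z_{-S}$ into signed measures $\mu^\zeta$ on the compact slices of $K$. The operator in (5.2) does not differentiate in $\zeta$. Test (5.2) against products $\varphi(z_S)\psi(\zeta)$, with $\varphi$ in a countable dense family. This shows that, for almost every $\zeta$,
$$\mathcal L_\zeta\mu^\zeta=0,\qquad \mathcal L_\zeta=P(z_S+\Delta\partial_S,\ \zeta).$$

When the slice over $\zeta$ is nonempty, auditability says that $P(\cdot,\zeta)$ is a nonzero polynomial. Let $P_{\rm top}$ be its part of highest degree. Up to a constant, the principal symbol of $\mathcal L_\zeta$ is $P_{\rm top}(\Delta\xi)$. This does not depend on $z_S$, and it is nonzero for some real $\xi\neq0$ because $\Delta$ is invertible.

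If $\mu^\zeta\ne0$, then $\xi\cdot z_S$ attains a maximum on its compact support, contradicting Holmgren's theorem. Hence $\mu_v=0$. □

**Theorem 1.** *Assume finite menus.*

1. *If $K$ is compact and auditable, every target can be bought at cost by bounded payments that make it coalition-dominant, and in particular a UDSE.*
2. *If $K$ is scalable or semialgebraic, and some nontrivial target can be bought at cost, then $K$ is auditable.*

*Proof.* For part 1, let $q_i$ be given by Lemma 4 with $\varepsilon=1/(2n)$ and
$$c(e)=e_i-e_i^*-\mathbf 1\{e_i\ne e_i^*\}.$$
Pay $p_i=e_i^*+q_i$. At $e^*$ every utility is exactly zero. At every profile, the utility of worker $i$ differs from $-\mathbf 1\{e_i\ne e_i^*\}$ by less than $1/(2n)$. Whatever outsiders do, a coalition gets more than $-1/2$ at its target efforts and less than $-1/2$ at any others.

For part 2, the surplus $u_i$ vanishes on $\overline K$ by Lemmas 1 and 2. Suppose $z\in K$ and $z+\mathbb R\delta_i\subset\overline K$. Lowering worker $i$'s effort has the effect of adding an independent centered Gaussian $G$ to her label. Her expected payment becomes
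$$e_i^*+\mathbb E\,u_i(z+G\delta_i)=e_i^* .$$
She is paid the same for less work, so $e^*$ is not an equilibrium. □

**Corollary 1.1.** *Let $\mathcal H=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^D$ is compact and $f_\theta(x)$ is continuous in $\theta$. Suppose $f_\theta(x)^r=F(\theta,x)$ for a polynomial $F$ and an integer $r\ge1$. If $n\ge D+1$, then $K$ is auditable for almost every choice of queries, and Theorem 1(1) applies.*

*Proof.* Let $X$ be the complex Zariski closure of $\{F(\theta,\cdot)\}$ in a finite-dimensional space of polynomials in $x$. Its dimension is at most $D$. Its points at infinity form a projective variety $X_\infty$ of dimension at most $D-1$, whose points are nonzero polynomials $g$ up to scale.

Given any projective variety of polynomials, for almost every real $x$ the hyperplane $\{g:g(x)=0\}$ contains none of its components. Cut $D$ times. For almost all queries, and every set $J$ of $D$ workers, no point of $X_\infty$ vanishes at all $x_j$ with $j\in J$.

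Projection from a center disjoint from a projective variety is a finite map [22, §I.5]. So for $i\notin J$, the function $g(x_i)$ on $X$ satisfies a monic equation whose coefficients are polynomials in $(g(x_j))_{j\in J}$. Substitute $g(x_j)=z_j^r$ and take real parts. The result vanishes on $K$ and is monic in $z_i$, so it vanishes on no line parallel to $\delta_i$. □

## 5.3 Our Mechanism for Continuous Effort

Put $b_i=-1/v_i'(e_i^*)>0$. The strictly concave function $-b_iv_i(e)-e$ has its unique maximum at $e_i^*$.

**Theorem 2.** *Assume continuous effort, and let $K$ be scalable. For any target, the following are equivalent.*

1. *It can be bought at cost.*
2. *It can be bought at cost as a UDSE, by payments that work for all independent centered errors with the given variances.*
3. *For each $i$ there is a symmetric matrix $Q$ with $Q_{ii}=1$ and $z^TQz=0$ on $K$. That is, $\deg_iK\le2$.*

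*If workers must also be unable to gain by adding a constant to their labels, purchase at cost is possible exactly when $\deg_iK=1$ for all $i$.*

*Proof.* Assume 3. Using worker $i$'s matrix $Q$, pay
$$p_i=e_i^*-b_i\Big(y^TQy-\sum_jQ_{jj}v_j^*\Big). \tag{5.3}$$
For $z\in K$ its mean is $e_i^*-b_i\sum_jQ_{jj}(v_j(e_j)-v_j^*)$. This equals $e_i^*$ at the target, and depends on $e_i$ only through $-b_iv_i(e_i)$. So 2 holds, and 2 implies 1.

Assume 1. The first-order condition for effort at $z=0$, together with Lemma 1, gives
$$\partial_i^2u_i(0)=-2b_i. \tag{5.4}$$
By Lemma 2, the quadratic part of $u_i$ vanishes on $K$. Hence $Q=-\nabla^2u_i(0)/(2b_i)$ satisfies 3.

If constant biases are also unprofitable, then $\partial_iu_i=0$ on $K$. The linear part of $\partial_iu_i$ therefore vanishes on $K$, and by (5.4) it contains $z_i$. Conversely, if $\ell^Tz=0$ on $K$ and $\ell_i=1$, use (5.3) with $Q=\ell\ell^T$. A bias $t$ then costs worker $i$ the amount $b_it^2$ at any effort. □

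The quadratic condition is also necessary for finite menus when the shape of the noise is unknown, as it is allowed to be in [5].

**Proposition 1.** *Assume finite menus and a scalable $K$. If one mechanism buys a nontrivial target at cost for all independent centered error laws with the given variances, then $\deg_iK\le2$ for all $i$.*

*Proof.* Take $s^2$ larger than every available variance. For $z$ near $0$, there is a law on $\{-s,0,s\}$ with mean $z_j$ and second moment $z_j^2+v_j$, whose probabilities are affine in these two moments. With these laws for the labels, the mean of $p_i$ is affine in each pair $(z_j,z_j^2+v_j)$.

At $v^*$ the surplus is thus a polynomial in $z$ that vanishes on $K$ near $0$. By scalability its quadratic part vanishes on $K$. The coefficient of $z_i^2$ equals the slope of the expected payment in $v_i$ at $z=0$. That slope is negative, since otherwise worker $i$ would lower her effort. □

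## 5.4 Which Distances Can Be Bought at Cost

**Theorem 3.** *Let $m,d\ge2$, let $N$ be any norm on $\mathbb R^m$, and let $x_1,\dots,x_n\in\mathbb R^d$ be nonzero and pairwise non-parallel. Suppose a symmetric matrix $Q\ne0$ satisfies*
$$\sum_{k,l}Q_{kl}\,N(Lx_k)N(Lx_l)=0\quad\text{for all }L\in\mathbb R^{m\times d}. \tag{5.5}$$
*Then $N$ is Euclidean, $Q$ is diagonal, and $\sum_kQ_{kk}x_kx_k^T=0$.*

*Proof.* Once $Q$ is known to be diagonal, the last claim follows by taking $L$ of rank one. A generic linear map $\mathbb R^d\to\mathbb R^2$ keeps the queries nonzero and non-parallel. By [14], it suffices to show that $N$ is Euclidean on each plane. We may therefore assume $m=d=2$.

We use the following coordinates. Fix an index $j$ and a basis $(x_j,x')$. For $k\ne j$ write $x_k=\alpha_k(x'+\tau_kx_j)$, where $\alpha_k\ne0$ and the $\tau_k$ are distinct. Given a basis $(w,\tilde w)$ of the target plane, put $\varphi(s)=N(\tilde w+sw)$. Let $L_{a,b}$ send $x_j$ to $bw$ and $x'$ to $\tilde w+aw$. Then
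$$N(L_{a,b}x_j)=|b|N(w),\qquad N(L_{a,b}x_k)=|\alpha_k|\,\varphi(a+b\tau_k). \tag{5.6}$$
Since $\varphi(s)/|s|\to N(w)>0$ as $s\to\pm\infty$, neither $\varphi$ nor any mollification of it is a polynomial.

*Step 1: if $\sum_kc_kN(L_{a,b}x_k)=0$ for all $a,b$, then $c=0$.* Mollifying in $a$ replaces $\varphi$ by a smooth $\psi$ and gives
$$c_jN(w)|b|+\sum_{k\ne j}c_k|\alpha_k|\psi(a+b\tau_k)=0 .$$
The sum is smooth in $b$, so $c_j=0$. Differentiating $r$ times at $b=0$ gives $\psi^{(r)}(a)\sum_{k\ne j}c_k|\alpha_k|\tau_k^r=0$. No $\psi^{(r)}$ is identically zero. By the Vandermonde determinant, all $c_k$ vanish.

*Step 2: $N$ is smooth away from $0$.* We prove by induction on $r$ that $N$ has locally Lipschitz derivatives of order $r-1$ there. This is true for $r=1$. Assume it for $r$, and fix $w\ne0$.

Choose $j$ such that row $j$ of $Q$ is nonzero. By Step 1 and continuity, some $L_{a,b}$ with $b\ne0$ has $\sum_lQ_{jl}N(L_{a,b}x_l)\ne0$. Dividing by $b$ gives an invertible $L^0$ with the same property and with $L^0x_j=w$.

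Choose $w'$ parallel to none of the vectors $L^0x_k$. Write $L^0x_k=\beta_k(w+t_kw')$, where the $t_k$ are distinct and $t_j=0$. Put $\chi(s)=N(w+sw')$. Compose $L^0$ with the map $w\mapsto w+aw'$, $w'\mapsto bw'$. Then (5.5) becomes
$$\sum_{k,l}\tilde Q_{kl}\,\chi(a+bt_k)\chi(a+bt_l)=0,\qquad \tilde Q_{kl}=|\beta_k\beta_l|Q_{kl}.$$
The functions $G_k(a,b)=\sum_l\tilde Q_{kl}\chi(a+bt_l)$ are Lipschitz, and $G_j(0,1)\ne0$. Differentiating $r$ times in $a$ gives, almost everywhere,
$$\sum_k\chi^{(r)}(a+bt_k)\,G_k(a,b)=F(a,b).$$
Here $F$ is a polynomial in derivatives of order less than $r$, so it is locally Lipschitz.

Integrate this equation in $b$ against a narrow smooth bump $\omega(b)$ centered at $1$. The $j$th term becomes $\chi^{(r)}(a)$ times a Lipschitz function that is nonzero near $a=0$. For $k\ne j$, the substitution $s=a+bt_k$ turns the $k$th term into
$$\frac1{|t_k|}\int\chi^{(r)}(s)\,G_k\Big(a,\frac{s-a}{t_k}\Big)\,\omega\Big(\frac{s-a}{t_k}\Big)\,ds,$$
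which is locally Lipschitz in $a$. So near $0$, $\chi^{(r)}$ agrees almost everywhere with a Lipschitz function. By homogeneity, $N$ has Lipschitz derivatives of order $r$ near $w$. This completes the induction.

*Step 3: $Q$ is diagonal.* For any $j$, substituting (5.6) in (5.5) shows that
$$|b|\sum_{k\ne j}Q_{jk}|\alpha_k|\,\varphi(a+b\tau_k)$$
equals a smooth function of $b$. The sum is itself smooth, so all its $b$-derivatives must vanish at $b=0$. As in Step 1, this forces $Q_{jk}=0$ for $k\ne j$.

*Step 4: $N$ is Euclidean.* Choose $j$ with $Q_{jj}\ne0$. Differentiating (5.5) twice at $b=0$ gives
$$2Q_{jj}N(w)^2+(\varphi^2)''(a)\sum_{k\ne j}Q_{kk}\alpha_k^2\tau_k^2=0 .$$
The first term is nonzero, so $(\varphi^2)''$ is constant. Hence $N^2$ is a quadratic form. □

**Corollary 3.1.** *Assume continuous effort, $m,d\ge2$, the class $\mathcal H_N$, and nonzero queries.*

1. *If $N$ is Euclidean, effort can be bought at cost if and only if each $x_ix_i^T$ lies in the span of the other matrices $x_jx_j^T$.*
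2. *Otherwise, effort can be bought at cost if and only if each query is parallel to another one.*

*Proof.* If $x_i=cx_j$, then $z_i=|c|z_j$ on $K$, and both stated conditions hold for worker $i$. If $N$ is Euclidean and $x_ix_i^T=\sum_{j\ne i}\lambda_jx_jx_j^T$, then $z_i^2=\sum_{j\neq i}\lambda_jz_j^2$ on $K$. Theorem 2 gives sufficiency in both cases.

For necessity, suppose $x_i$ is parallel to no other query, and take $Q$ from Theorem 2. Use the relations $z_k=|c|z_l$ to keep one query from each parallel class. This leaves $Q_{ii}=1$ unchanged. By homogeneity the identity holds for all $L$, so Theorem 3 applies. □

For example, the queries $x,\ x',\ x+x',\ x-x'$ can be paid through (5.3) with multiples of $y_3^2+y_4^2-2y_1^2-2y_2^2$. The simplex assignment of [1, Theorem 3] needs one additional generic query.

The method of [1, 5] cannot give these payments. The next proposition shows this, and also answers the question in [1] about well-behaved estimators that output a metric.

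**Proposition 2.** *Let $M$ range over all positive semidefinite matrices, and let $x_0,x_1,\dots,x_n$ be nonzero. Let $T(y)$ estimate the true label at $x_0$, with finite mean squared error for all $M$ and all variances. At fixed variances, this error must depend on $M$ in each of the following cases.*

1. *Labels are squared distances and $T\ge0$.*
2. *Labels are distances and $x_0$ is parallel to no other $x_j$.*

*Proof.* By Lemma 1, $\mathcal R(z_0,z)=\mathbb E_z(T-z_0)^2$ is entire. Suppose it equals a constant $g$ on the model.

In case 1, let $(z_0,z)$ be the labels of $M=I$. Then $\mathcal R(tz_0,tz)=g$ for $t>0$, and hence for all real $t$. For $t<0$ this is at least $t^2z_0^2$, which is unbounded.

In case 2, take $M=s^2(I+tx_0x_0^T)$, so that $z_j(t)=s\sqrt{|x_j|^2+t(x_j\cdot x_0)^2}$. The function $z_0(t)$ branches at $t=-|x_0|^{-2}$. By the strict Cauchy–Schwarz inequality, all other branch points are farther from $0$. Continuing the identity $\mathcal R=g$ around the first point and back to $t=0$ changes the sign of $z_0$ alone. Averaging the two identities gives $\mathbb E_zT^2+s^2|x_0|^2=g$, which fails for large $s$. □

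## 5.5 Rent in the Absence of a Quadratic Identity

Allowing a small surplus does not cheaply remove the obstruction in Theorem 2. Call $p_i$ *feasible* if, for all $z\in K$, $e_i^*$ is a best response to $e^*_{-i}$ and $u_i(z)\ge0$. Its *rent* is $R=\max_Ku_i$. Its *stakes* are at most $B$ if $\mathbb E_{z,e^*}(p_i-e_i^*)^2\le B^2$ on $K$.

**Theorem 4.** *Assume continuous effort and a compact $K$. The positive constants below depend on $K$, the variance functions and the target.*

1. *If $K$ is scalable and $\deg_iK>2$, every feasible $p_i$ with stakes at most $B$, where $B\ge2$, has $R\ge c(\log B)^{-4}$.*
2. *If $K$ is semialgebraic and $z_{-i}$ determines $z_i$ on $K$, then for all large $B$ some feasible $p_i$ with stakes at most $B$ has $R\le C(\log B)^{-\alpha}$ and makes $e_i^*$ uniquely dominant.*

*Proof.* For part 1, the functional $Q\mapsto Q_{ii}$ vanishes on the kernel of the seminorm $\max_K|z^TQz|$. The space of symmetric matrices is finite-dimensional, so this seminorm is at least $\kappa|Q_{ii}|$ for some $\kappa>0$. Equation (5.4) still holds. Hence for some $z\in K$, the function $g(t)=u_i(tz)$ satisfies $|g''(0)|\ge2\kappa b_i$. Also $0\le g\le R$ on $[0,1]$.

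Let $s^2=\sum_jz_j^2/v_j^*$. The likelihood ratio of mean $tz$ to mean $0$ is $\sum_r(ts)^rH_r(X)/r!$. Here $X$ is standard Gaussian under mean $0$, and $H_r$ is the Hermite polynomial with $\mathbb E H_r(X)^2=r!$. By Cauchy–Schwarz, the $r$th Taylor coefficient of $g$ is at most $Bs^r/\sqrt{r!}$ in absolute value.

So the Taylor polynomial of degree $k\ge2$ is within $CB2^{-k}$ of $g$ on $[0,1]$. On this interval, Markov's inequality bounds the derivative of a polynomial of degree $k$ by $2k^2$ times its maximum modulus. Applying it twice gives
$$2\kappa b_i\le4k^4(R+CB2^{-k}).$$
Take $k=\lceil C'\log B\rceil$, with $C'$ large enough that $4k^4CB2^{-k}\le\kappa b_i$. Part 1 follows.

For part 2, the map $z_{-i}\mapsto z_i$ has a compact semialgebraic graph. It is therefore Hölder with some exponent $\alpha\in(0,1]$, by the Łojasiewicz inequality [3, §2.6]. Extend it to a Hölder function on a cube. Jackson's theorem [23] gives a polynomial $g$, of degree at most $k$ in each variable, that approximates it there within $\varepsilon=Ck^{-\alpha}$. Put
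$$u(z)=b_i\big(\varepsilon^2-(z_i-g(z_{-i}))^2\big),\qquad p_i=e_i^*+u(A)1 .$$
As in (5.1), the surplus is $u(z)\in[0,b_i\varepsilon^2]$ on $K$. The payment is $-b_iy_i^2$ plus a term affine in $y_i$, so $e_i^*$ is uniquely dominant.

Since $g$ is uniformly bounded on the cube, the absolute values of its coefficients sum to at most $C^k$. The Hermite polynomials in $u(A)1$ have second moments at most $(Ck)^{Ck}$, uniformly on $K$. So the stakes are at most $\exp(Ck^2)$. Choose $k$ of order $\sqrt{\log B}$. □

Both parts apply to the $\ell_4$ norm with $m,d\ge2$ and enough generic queries, since then $z_i^4$ is a linear combination of the other $z_j^4$. For that class, rent $R\to0$ requires stakes $\exp(R^{-\Theta(1)})$, and such stakes suffice.

## 5.6 Illustration: Low-Rank Metrics and Neural Networks

**Proposition 3.** *Let $N$ be the $\ell_2$ norm on $\mathbb R^m$, with $2\le m\le d$. For almost all queries, a nontrivial target can be bought at cost for $\mathcal H_N$ if and only if*

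- *$n\ge md-\binom m2+1$, with finite menus;*
- *$n\ge\binom{d+1}2+1$, with continuous effort.*

*Proof.* By QR decomposition, $L$ may be taken upper trapezoidal, with $D=md-\binom m2$ entries. Corollary 1.1 with $r=2$ covers $n\ge D+1$.

The positive semidefinite matrices of rank $m$ form a manifold of dimension $D$. On its tangent space at a fixed point of norm less than $1$, any $n\le D$ generic evaluations $M\mapsto x_j^TMx_j$ are independent. Then $K$ has interior, so it is not auditable, and Theorem 1(2) applies.

The second claim follows from Corollary 3.1, because generic matrices $x_jx_j^T$ are in general linear position among symmetric matrices. □

For $0<\eta<1$, let $\mathcal N_{k,\eta}$ consist of the networks
$$f(x)=\sum_ac_a(w_a\cdot x-t_a)_+$$
on $\mathbb R^d$ with at most $k$ neurons, $|c_a|\le1$, $|t_a|\le1$, and unit vectors $w_a$ satisfying $|w_a\cdot w_b|\le1-\eta$ for $a\ne b$. Its label set is compact and scalable.

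**Theorem 5.** *The following hold for $\mathcal N_{k,\eta}$.*

1. *Let $0<\beta<1$, and draw $n\ge Ck^2d\,\eta^{-1/2}\log\frac{2kd}{\eta\beta}$ independent standard Gaussian queries, where $C$ is an absolute constant. With probability at least $1-\beta$, $K$ is auditable. In that event, with finite menus, every target can be bought at cost and made coalition-dominant.*
2. *With continuous effort, $k\ge2$, $d\ge3$ and any distinct queries, no target can be bought at cost.*

*Proof.* For part 1, let $\mathcal G$ consist of the functions $g=\sum_a\mathbf 1\{w_a\cdot x>t_a\}\,\ell_a(x)$, with $(w_a,t_a)$ as above and arbitrary affine $\ell_a$. Suppose $\ell_a\ne0$. Put $h=\sqrt\eta/(2k)$ and
$$S=\{x:\ t_a-h<w_a\cdot x<t_a,\quad |w_b\cdot x-t_b|>h\ \text{ for all }b\ne a\}.$$
Given $w_a\cdot x$, each $w_b\cdot x$ has variance at least $\eta$. The conditions on $b$ therefore remove at most half of the slab, and $S$ has Gaussian measure $\Omega(h)$.

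On $S$, the shift $x\mapsto x+hw_a$ switches neuron $a$ alone, and changes the density by a bounded factor. The affine pieces of $g$ at the two points differ by $\ell_a$, so they are not both zero. Hence for almost every $x\in S$, $g$ is nonzero at $x$ or at its shift. It follows that $\{g\ne0\}$ has measure at least $\kappa=c\sqrt\eta/k$.

On any $s$ points there are at most $(s+1)^{k(d+1)}$ activation patterns. For each pattern the values of $g$ are linear in at most $k(d+1)$ coefficients, and so have at most $(s+1)^{k(d+1)}$ zero patterns. By the $\varepsilon$-net bound of [2], $s\ge8/\kappa$ random points miss one of the above sets $\{g\neq0\}$ with probability at most
$$2(2s+1)^{2k(d+1)}\,2^{-\kappa s/2}.$$
Apply this to each half of the queries. With probability at least $1-\beta$, no member of $\mathcal G$ is nonzero at exactly one query.

The set $K$ lies in finitely many subspaces, one for each activation pattern, and each consists of label vectors of members of $\mathcal G$. None of them contains $\delta_i$. For each, choose a linear form that vanishes on it but not at $\delta_i$. The product of these forms shows that $\deg_iK<\infty$.

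For part 2, suppose $z^TQz=0$ on $K$. By polarization, $z^TQz'=0$ whenever $z$ and $z'$ are the label vectors of two admissible neurons with separated directions. Choose generic unit vectors $w,w'$ near an orthonormal pair perpendicular to $x_i$. For $t=w\cdot x_i$ and small $h>0$, the function
$$(w\cdot x-t+h)_+-2(w\cdot x-t)_++(w\cdot x-t-h)_+$$
has label vector $h\delta_i$. The same holds for $w'$. Bilinearity gives $Q_{ii}=0$, and Theorem 2 completes the proof. □

# 6 Conclusion

For compact scalable models with Gaussian noise, purchase at cost is decided by the least degree of a polynomial identity among the true labels. A well-behaved estimator is not needed. With finite menus any degree will do, which admits low-rank metrics, polynomial models and separated shallow networks. With continuous effort the degree must be at most two, and on non-parallel queries this singles out Mahalanobis distances among all the classes $\mathcal H_N$.

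## 6.1 Future Directions

Theorem 1 is an existence theorem. It gives neither an efficient algorithm nor a bound on the size of the payments, and by Proposition 1 it cannot dispense with knowledge of the noise law. A quantitative form of Lemma 4 is the main open problem.

As in [1, 5], workers hand in what they measure, and our coalitions coordinate only effort. The last clause of Theorem 2 shows that this assumption matters: the parallelogram payments can be exploited by biased reports. We do not know the corresponding characterization for finite menus.

Continuous effort for models that are not scalable remains open, as do binary labels and a general treatment of deep networks.
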